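# Universal Rates for Interactive Regression under the Absolute Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

How quickly can a real-valued function be learned by putting yes/no questions to an expert, and which questions are needed? For binary classifiers, Hanneke, Karbasi, Moran and Velegkas showed that arbitrary binary queries lead to exactly three optimal universal rates. We treat measurable classes of $[0,1]$-valued functions, with noiseless realizable targets, the absolute loss and free unlabeled data.

For every rate $R$, we characterize the classes learnable at rate $R$ by the absence of an infinite tree. For power laws this tree is a scale-sensitive VCL tree, and every exponent occurs. For convex classes, we determine the uniform metric entropy at every scale, up to absolute constants, from a sequence of shattering numbers.

Our main result concerns convex classes and rates that decay at least polynomially, meaning $R(Bn)\le R(n)/2$ for some $B$. Any such rate that is achievable with arbitrary binary queries is also achievable, with no logarithmic loss, by asking only "is $f(x)\ge a$?" at sample points. The proof rests on a sampling theorem for arbitrary convex classes.

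## 1 Introduction

A theory of interactive learning should say how much interaction improves a learning curve, and what kind of interaction the improvement requires. For binary classification, [HKMV22] settled the first question. With arbitrary binary queries, the optimal rate is arbitrarily fast, exponential or arbitrarily slow. Their exponential rate uses queries about the joint labeling of exponentially many examples. In general, such queries cannot be replaced by questions about single examples [BHV10, HKMV24].

We take up both questions for regression. Here the trichotomy gives way to a continuum of rates, which includes the power laws of nonparametric statistics. Many standard regression models are also *convex*. Examples are smoothness classes, monotone or convex functions, balls of kernel spaces, and mixtures of neurons. We show that convexity alone lets questions about single examples match arbitrary questions, at all rates that decay at least polynomially.

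### 1.1 Formal Definition of Learning Setting

Let $\mathcal X$ be a Polish space. As in [BHM⁺21], a class is a nonempty family $\mathbb H=\{h(\theta,\cdot):\theta\in\Theta\}$, where $\Theta$ is Polish and $h:\Theta\times\mathcal X\to[0,1]$ is Borel.

Write $\|g\|_P=\int|g|\,dP$. For a finite tuple $S$, let $\|g\|_S$ be the average of $|g|$ over $S$. Unless stated otherwise, distances in $\mathbb R^m$ are measured in this normalized $\ell_1$ norm.

Given a distribution $P$ and a measurable target $f:\mathcal X\to[0,1]$, put $\mathrm{er}(g)=\|g-f\|_P$. The pair $(P,f)$ is *realizable* if $\inf_{h\in\mathbb H}\mathrm{er}(h)=0$. In that case some sequence in $\mathbb H$ converges to $f$ almost everywhere, and hence almost surely at all points of an i.i.d. sample.

A learner with budget $N$ does not know $P$. It draws a finite unlabeled sample of any size it likes, asks at most $N$ adaptive yes/no questions about $f$, and outputs $\hat h_N$. For each fixed $f$, its predictions must be universally measurable. The questions are arbitrary unless we say otherwise. A *threshold query* asks whether $f(x)\ge a$, where $x$ is a sample point.

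**Definition 1.** A *rate* is a nonincreasing function $R:\mathbb N\to(0,1]$ that tends to zero. The class $\mathbb H$ is *learnable at rate $R$* if there is a learner such that, for every realizable $(P,f)$, some integer $C$ satisfies
$$\mathbb E[\mathrm{er}(\hat h_N)]\le C R(n)\qquad\text{for all } n\ge1\text{ and } N\ge Cn.$$
The rate is *at most polynomial* if $R(n)\le B\,R(2n)$ for some $B\ge2$ and all $n$. It is *at least polynomial* if $R(Bn)\le R(n)/2$ for some integer $B\ge 2$ and all $n$.

Power laws have both properties. Exponential and stretched exponential rates are at least polynomial.

### 1.2 Main Results

A *node* consists of a tuple $x\in\mathcal X^m$ and a finite list of open boxes in $\mathbb R^m$, one for each outgoing edge. The boxes have rational or infinite endpoints. A function $h$ *follows* an edge if $h(x)$ lies in its box. An *infinite tree for $\mathbb H$* is a rooted tree of nodes, without leaves, in which every finite path from the root is followed by some $h\in\mathbb H$. The root has depth 1.

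**Definition 2 (Packing Tree).** In an *$R$-packing tree*, each node of depth $k$ has, for some $n$, exactly $2^{kn}$ boxes at pairwise distance at least $kR(n)$.

**Definition 3 (Shattering Tree).** In an *$R$-shattering tree*, each node of depth $k$ has some number $m$ of points, together with numbers $a_i,b_i$ satisfying $b_i-a_i\ge kR(m)$. Its $2^m$ boxes are those whose $i$-th side is $(-\infty,a_i)$ or $(b_i,\infty)$.

**Theorem 1.** *For every rate $R$, the class $\mathbb H$ is learnable at rate $R$ if and only if it has no infinite $R$-packing tree. The lower bound holds even if $P$ is known.*

**Theorem 2.** *If $R$ is at most polynomial, then $\mathbb H$ is learnable at rate $R$ if and only if it has no infinite $R$-shattering tree.*

For convex classes the trees reduce to a formula. A class $G$ *$t$-shatters* $x_1,\dots,x_k$ if there are levels $a_i$ such that each of the $2^k$ ways of requiring $g(x_i)\le a_i$ or $g(x_i)\ge a_i+t$ is met by some $g\in G$. Let $\mathrm{fat}_G(t)$ be the supremum of such $k$. For convex $\mathbb H$, put
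$$K=\mathbb H-\mathbb H,\qquad \gamma_k=\sup\{t>0:\mathrm{fat}_K(t)\ge k\},\qquad V(\varepsilon)=\sum_{k\ge1}\log_+\frac{\gamma_k}{\varepsilon}.$$
Here $\sup\emptyset=0$, $\log$ has base 2, and $\log_+=\max(\log,0)$. The *uniform entropy* $\mathrm{Ent}_G(\varepsilon)$ is the supremum, over finite tuples $S$, of the logarithm of the $\varepsilon$-covering number of $G$ under $\|\cdot\|_S$.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for every convex $\mathbb H$ and every $\varepsilon>0$,*
$$c\,V(C\varepsilon)\le \mathrm{Ent}_{\mathbb H}(\varepsilon)\le C\,V(c\varepsilon).$$
*Moreover, for every rate $R$, a convex $\mathbb H$ is learnable at rate $R$ if and only if there is $C_1$ with $V(C_1R(n))\le C_1n$ for all $n$.*

Thus $\gamma_k\asymp k^{-\alpha}$ gives the optimal rate $n^{-\alpha}$, and $\gamma_k\asymp e^{-k^\beta}$ gives $\exp(-n^{\beta/(1+\beta)})$. All $\alpha,\beta>0$ occur. Indeed, for a decreasing sequence $a_k\le 1$, the class $\prod_k[0,a_k]$ on $\mathbb N$ has $\gamma_k=2a_k$.

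**Theorem 4.** *Let $\mathbb H$ be convex and let $R$ be at least polynomial. If $\mathbb H$ is learnable at rate $R$ with arbitrary binary queries, then it is learnable at rate $R$ with threshold queries, with a constant independent of $(P,f)$.*

The key step is the following sampling theorem.

**Theorem 5.** *There is an absolute constant $C$ with the following property. For every convex $\mathbb H$, every finite tuple $S$ and every $n\ge1$, some subtuple $A$ of at most $Cn$ points satisfies*
$$\|h-h'\|_S\le 2\|h-h'\|_A+C\sum_{j\ge0}\gamma_{2^jn}\qquad\text{for all }h,h'\in\mathbb H.$$

If $\gamma_k\asymp k^{-\alpha}$, then $O(n)$ function values determine every member of the class up to error $O(n^{-\alpha})$. Lemma 5 below shows that this order is optimal for some $S$.

Choosing the points is essential. On an infinite-dimensional convex class, passive learning achieves no rate $o(1/n)$, even with exact real labels (Proposition 1).

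### 1.3 Related Work

**Universal Rates.** The framework, and the use of infinite games in it, come from [BHM⁺21]. Classification was treated with general queries in [HKMV22], with label queries in [HKMV24], and in the agnostic setting in [HM26]. For passive regression under the absolute loss, [AHK⁺24] exhibited infinitely many optimal rates. Our proof of Theorem 1 adapts the majority construction and the subtree selection of [HKMV22].

**Restricted Queries.** The link between arbitrary binary queries and metric entropy appears in [KMT93]. For classification, much work studies when simpler queries retain their power, including comparisons [KLMZ17], region queries [KMT24] and membership queries [WD26].

**Entropy and Shattering.** Mendelson and Vershynin [MV03] bound the entropy by $\mathrm{fat}(c\varepsilon)\log(2/\varepsilon)$, up to a constant. Rudelson and Vershynin [RV06] remove the logarithm when the shattering dimension decays regularly. For convex classes and the $L_1$ norm, Theorem 3 is two-sided and needs no regularity.

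**Sampling Recovery.** Sharp results on recovery from function values in $L_2$ are stated in terms of approximation by linear subspaces [Tem21, DKU23]. For general convex classes, Ullrich [Ull25] compares sampling and entropy numbers in the uniform norm, where a factor of order $n$ is lost. Theorem 5 needs no linear approximation, and for power laws it loses only a constant.

Its halving step combines a minimax argument with the idea behind the almost isometric case of Elton's theorem [Elt83]. Repeated halving appears in [ST89, Tal90]. Related results on coordinate sections appear in [Ver05, RV06].

### 1.4 Preliminaries

**Gale–Stewart Games.** We use the following form of determinacy.

**Theorem 6** ([BHM⁺21, Theorem B.1]). *Suppose that $P_A$ moves in Polish spaces and $P_L$ replies in countable sets. Suppose also that the winning set of $P_L$ is coanalytic, and that each of her wins is decided after finitely many rounds. Then either $P_A$ has a winning strategy, or $P_L$ has a universally measurable one.*

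**Covering Numbers.** We also use the following bound.

**Theorem 7** ([MV03]). *There are absolute constants $c_0,C_0>0$ such that, for $0<\eta<1$ and every probability measure $Q$, every class $G$ of $[-1,1]$-valued functions has an $\eta$-cover in $L_2(Q)$ of size at most $(2/\eta)^{C_0\mathrm{fat}_G(c_0\eta)}$.*

Applying a nondecreasing 1-Lipschitz map at each point, such as a translation or a truncation, does not increase $\mathrm{fat}_G(t)$. We write
$$\Lambda_G(\varepsilon)=\sum_{j\ge0}\mathrm{fat}_G(2^j\varepsilon).$$
Exchanging the order of summation gives $V(\varepsilon)\le\Lambda_K(\varepsilon)\le V(\varepsilon/2)$.

Finally, suppose that $G\subseteq[-t,t]^m$ has a $\delta$-cover of size $M$. For uniform $s\in\{\pm1\}^m$, the maximal inequality for subgaussian variables gives
$$\mathbb E\sup_{g\in G}\langle s,g\rangle\le \delta m+t\sqrt{2m\ln M}.\tag{1}$$

## 2 General Rates

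We prove Theorem 1 in two parts. We first turn the absence of a packing tree into a learner, and then turn a packing tree into a hard distribution.

### 2.1 The packing game

In round $k$, player $P_A$ presents a node that Definition 2 allows at depth $k$, and $P_L$ names one of its boxes. Player $P_L$ wins as soon as no $h\in\mathbb H$ follows all the named boxes.

The moves of $P_A$ form a countable disjoint union of spaces $\mathcal X^m$. The winning set of $P_L$ is a countable union of complements of projections of Borel sets, so it is coanalytic. A winning strategy for $P_A$ yields an infinite $R$-packing tree. Assume that there is no such tree, and fix the winning strategy for $P_L$ given by Theorem 6.

A *template* $\tau$ is a list of moves of $P_A$ for rounds $1,\dots,k-1$, with the points replaced by indices in $\{1,\dots,\ell\}$. There are countably many templates. Substituting $z\in\mathcal X^\ell$ gives a position $\tau(z)$.

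Call $z$ *final* for $\tau$ if the following holds almost surely for a fresh infinite i.i.d. sample. For every round-$k$ move made of fresh points $x$, the box that the strategy names at position $\tau(z)$ does not contain $f(x)$.

**Lemma 1.** *For every realizable $(P,f)$, some template satisfies $P^\ell(z\text{ is final})>0$.*

*Proof.* Draw an infinite sample. As long as some move made of sample points causes the strategy to name a box containing the values of $f$, play such a move. The boxes are open, so almost surely every position reached is followed by a member of $\mathbb H$. Since the strategy wins, this process stops.

By countability, there is a template $\tau$ that admits no continuation with positive probability. Condition on the first $\ell$ points $z$. The event that there is no continuation among the remaining points is invariant under finite permutations of those points. By the Hewitt–Savage law, its conditional probability is 0 or 1. It therefore equals 1 on a set of $z$ of positive measure. ∎

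### 2.2 Learning without an infinite packing tree

A final position excludes one member of every large packing, which bounds the entropy of what remains. We do not know which $z$ are final, so we keep the vectors accepted by many independent choices of $z$.

**Lemma 2.** *Fix a template whose next round is $k$, and fix $q\in(0,1]$ and $n\ge 1$. Put $\varepsilon=R(n)$. From unlabeled data alone, one can construct a list of at most $(2/q)2^{kn}$ functions with the following property. If $P^\ell(z\text{ is final})\ge q$, then with probability at least $1-\varepsilon$ some listed function has error at most $20k\varepsilon$.*

*Proof.* Let $\delta=1/\lceil1/\varepsilon\rceil$ and $\Gamma=\{0,\delta,\dots,1\}$. Let $\bar f$ be $f$ rounded to the nearest point of $\Gamma$. Call a set *separated* if its pairwise distances are at least $(k+2)\varepsilon$.

Fix $z$ and $x\in\mathcal X^m$. A separated set of $2^{kn}$ vectors $y\in\Gamma^m$ defines a legal move on $x$, with boxes $y+(-\delta,\delta)^m$. Delete from $\Gamma^m$ every vector whose box the strategy names in reply to some such move. Call the remainder $W(z,x)$. Its separated subsets have fewer than $2^{kn}$ elements. If $z$ is final and $x$ is fresh, then $\bar f(x)\in W(z,x)$ almost surely.

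*Step 1: a long list.* Put $r=\lceil kn/\varepsilon^2\rceil$. Given $z$ and $x\in\mathcal X^r$, use a maximal separated subset of $W(z,x)$ as experts for a sequence of $r$ labels. Let $p_t(z,x,y_{<t})$ be the prediction of the exponentially weighted forecaster, or 0 if there are no experts. Its regret under the absolute loss is at most $\sqrt{rkn}\le\varepsilon r$ [CL06, Theorem 2.2]. For $y\in\Gamma^r$, define
$$g_{z,x,y}(\xi)=\frac1r\sum_{t=1}^r p_t\big(z,(x_1,\dots,x_{t-1},\xi,x_{t+1},\dots,x_r),y_{<t}\big).$$

Suppose that $z$ is final, $x\sim P^r$ and $y=\bar f(x)$. The $t$-th term does not use $y_t$, so we may exchange $\xi\sim P$ with $x_t$. This gives $\mathbb E[\mathrm{er}(g_{z,x,y})]\le(k+4)\varepsilon$.

By Markov's inequality, one draw of $(z,x)$, taken with all $y\in\Gamma^r$, yields a function of error at most $(2k+8)\varepsilon$ with probability at least $q/2$. Repeating enough times gives a finite set $\mathcal G$ that contains such a function with probability at least $1-\varepsilon/3$.

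*Step 2: a short list.* Draw fresh $z_1,\dots,z_M$ and $x\in\mathcal X^m$. By Hoeffding's inequality, we can choose $M$ and $m$ so that each of the following events has probability at least $1-\varepsilon/3$:

- At least $qM/2$ of the $z_j$ are final.
- Every $g\in\mathcal G$ satisfies $|\,\|g-f\|_x-\mathrm{er}(g)|\le\varepsilon$.

Let $W^*$ consist of the vectors that belong to $W(z_j,x)$ for at least $qM/2$ indices $j$. By double counting, a separated subset of $W^*$ has at most $(2/q)2^{kn}$ elements. Take a maximal one, and replace each of its vectors by a member of $\mathcal G$ nearest to it on $x$. These functions form the list.

On the three good events, $\bar f(x)\in W^*$ almost surely. So some chosen vector is within $(k+3)\varepsilon$ of $f(x)$. Its replacement is within $(3k+12)\varepsilon$ of that vector, and therefore has error at most $(4k+16)\varepsilon\le20k\varepsilon$. ∎

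We break all ties in a fixed order, so the construction is universally measurable.

*Proof of Theorem 1, upper bound.* Enumerate all pairs $(\tau_i,q_i)$, $i\ge1$, where $\tau_i$ is a template and $1/q_i$ is a positive integer. Let $k_i$ be the next round of $\tau_i$.

Given the budget $N$, let $n_i$ be the largest positive integer with $(2/q_i)2^{k_in_i}\le2^{N-i}$, and skip $i$ if there is none. Apply Lemma 2 to each remaining $i$. The lists contain at most $2^N$ functions in total.

Draw a fresh sample so large that the expected maximum deviation between the empirical and true errors of these functions is at most $R(N)$. Use the $N$ queries to ask which of them has the least empirical error, and output it.

By Lemma 1, some fixed $i$ satisfies the hypothesis of Lemma 2. For a suitable $C$, the inequality $N\ge Cn$ implies $n\le n_i\le N$. The expected error is then at most $(20k_i+3)R(n)$. ∎

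### 2.3 An infinite packing tree rules out the rate

Given an infinite tree for $\mathbb H$, let $\mathcal X_0$ be the countable set of its points. Let $\overline{\mathbb H}$ be the closure of $\mathbb H|_{\mathcal X_0}$ in the compact space $[0,1]^{\mathcal X_0}$. A set $G\subseteq\overline{\mathbb H}$ *misses* a node with tuple $x$ if the closure of one of its boxes contains $g(x)$ for no $g\in G$.

**Lemma 3.** *If each of $G_1,G_2,\dots$ misses all sufficiently deep nodes, then $\bigcup_iG_i\ne\overline{\mathbb H}$.*

*Proof.* Walk down the tree. For each $i$ in turn, go to a node missed by $G_i$ and take the edge that witnesses this. The closed boxes along the path define closed subsets of $\overline{\mathbb H}$ with the finite intersection property. A point of their intersection lies in no $G_i$. ∎

*Proof of Theorem 1, lower bound.* Start with an infinite $R$-packing tree, and build a new tree in breadth-first order. As its $i$-th node, take an original node of depth at least $4^i$ lying below the edge being extended. The result is again an infinite tree for $\mathbb H$.

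Let $P$ give weight $2^{-i}$ to the uniform distribution on the $i$-th tuple. Every $f\in\overline{\mathbb H}$, extended by zero, is realizable by dominated convergence.

Fix a learner, which may know $P$. Let $G_C$ be the set of $f\in\overline{\mathbb H}$ with $\mathbb E[\mathrm{er}(\hat h_{Cn})]\le CR(n)$ for all $n$. Each such target is learned to error $2CR(n)$ with probability at least $1/2$. Once the data and the internal randomness are fixed, the learner has at most $2^{Cn}$ possible outputs. Hence $G_C$ contains at most $2^{Cn+1}$ functions at pairwise distance greater than $4CR(n)$.

The $i$-th node has, for some $n$, at least $2^{4^in}$ boxes. Functions in different closed boxes are at least $2^iR(n)$ apart under $P$. So $G_C$ misses this node whenever $2^i>4C$. Lemma 3 now gives a target that lies in no $G_C$. ∎

## 3 Polynomial Rates

We first bound entropy in terms of shattering, and then use the bound to compare the two kinds of trees.

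### 3.1 An entropy bound

**Lemma 4.** *There is an absolute constant $C$ such that $\mathrm{Ent}_G(C\varepsilon)\le C\Lambda_G(\varepsilon)$ for every class $G$ of $[0,1]$-valued functions.*

*Proof.* Fix a tuple $S$, and put
$$\varepsilon'=\varepsilon/c_0,\qquad t_i=2^{2^i}\varepsilon',\qquad s_i=2^it_{i+1}^2/\varepsilon'.$$
Choose $I\ge1$ with $t_I\ge1$. We encode $g\in G$ through residuals $r_i$ whose $L_2(S)$ norm is at most $t_i$, starting from $r_I=g$.

For $i=I-1,\dots,0$, truncate $r_{i+1}$ to $[-s_i,s_i]$. This changes it by at most $t_{i+1}^2/s_i=2^{-i}\varepsilon'$ in $\|\cdot\|_S$. Given the earlier choices, the truncated residual is a pointwise nondecreasing 1-Lipschitz image of $g$. By Theorem 7, the possible truncated residuals have a $t_i$-cover in $L_2(S)$ whose log-size is at most
$$C_0\,\mathrm{fat}_G(c_0t_i)\log(2s_i/t_i)=O\big(2^i\,\mathrm{fat}_G(2^{2^i}\varepsilon)\big).$$
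Subtract a nearest element of this cover to obtain $r_i$.

The sum of the chosen elements is within $2\varepsilon'+t_0=4\varepsilon'$ of $g$. By monotonicity,
$$2^i\,\mathrm{fat}_G(2^{2^i}\varepsilon)\le2\sum_{2^{i-1}<j\le2^i}\mathrm{fat}_G(2^j\varepsilon).$$
So the log-sizes add up to $O(\Lambda_G(\varepsilon))$. ∎

### 3.2 Packing trees and shattering trees

*Proof of Theorem 2.* By Theorem 1, it suffices to show that either kind of infinite tree yields the other.

Suppose that there is an infinite $R$-shattering tree. A node of depth $k$ has $R(m)\le1/k$, so $m\to\infty$ with $k$. By the Gilbert–Varshamov bound, at least $2^{m/8}$ of its boxes are at pairwise distance at least $kR(m)/4$.

Fix $k'$ and put $n=\lfloor m/(8k')\rfloor$. For large $k$, we have $n\ge1$ and $R(n)\le B^{\lceil\log 16k'\rceil}R(m)$. Hence every sufficiently deep node contains a packing node that is legal at depth $k'$. Skipping levels produces an infinite $R$-packing tree.

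Conversely, take an infinite $R$-packing tree, with $\overline{\mathbb H}$ as in Section 2.3. Call $G\subseteq\overline{\mathbb H}$ *thin* if there is $k$ such that $\mathrm{fat}_G(kR(m))<m$ for all $m$. For such $G$, taking $m=\lceil n/2^i\rceil$ gives
$$\mathrm{fat}_G(2^jkR(n))<n/2^i\qquad\text{whenever }j\ge i\log B.$$
Thus $\Lambda_G(kR(n))\le2n\lceil\log B\rceil$. By Lemma 4, a thin set misses all sufficiently deep nodes. By Lemma 3, $\overline{\mathbb H}$ is not a countable union of thin sets.

Finite lists of rational box conditions form a countable base of $\overline{\mathbb H}$. Remove every basic open set that is a countable union of thin sets. The remainder $Z$ is nonempty. If a basic open set $U$ meets $Z$, then $U\cap Z$ is not thin, since otherwise $U$ would have been removed.

For each $k$, therefore, $U\cap Z$ shatters some number $m$ of points at scale $2kR(m)$. Shrinking the gaps to rational ones gives a shattering node that is legal at depth $k$. Each of its edges defines a basic open subset of $U$ that again meets $Z$. Recursion produces an infinite shattering tree. Its finite paths are followed by members of $\mathbb H$, because $\mathbb H$ is dense in $\overline{\mathbb H}$. ∎

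## 4 Convex Classes

Throughout this section $\mathbb H$ is convex, so $K=\mathbb H-\mathbb H$ is convex and symmetric. We write $d(t)=\mathrm{fat}_K(t)$ and $\Lambda=\Lambda_K$. We first determine the rates for general queries, and then match them with threshold queries.

### 4.1 A formula for the entropy

If $K$ shatters $I$ at scale $2t$, then $K|_I\supseteq[-t,t]^I$. Indeed, taking half the difference of the witnesses of opposite patterns gives, for each sign vector $s$, a function $g\in K$ with $s_ig(x_i)\ge t$ for all $i$. The support function of their convex hull dominates that of the cube.

We want to combine cubes of different sizes without interference. The next lemma shows that much of a cube survives a small number of linear constraints. It uses the standard volumetric lower bound on approximate rank (see [Alo09]).

**Lemma 5.** *Suppose that $K|_I\supseteq[-t,t]^I$, $|I|=m$ and $|A|\le m/100$. Then $K$ contains at least $e^{m/2048}$ functions that vanish on $A$, are bounded by $t$ on $I$, and are at pairwise distance at least $t/32$ in $\|\cdot\|_I$.*

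*Proof.* For $s\in\{\pm1\}^I$, choose $g_s\in K$ with $g_s|_I=ts$. Let $L$ be the set of restrictions to $I$ of the members of $\mathrm{conv}\{\pm g_s\}$ that vanish on $A$. For $u\in\{\pm1\}^I$, linear programming duality gives
$$\phi(u):=\max_{v\in L}\langle u,v\rangle=\min_{\mu\in\mathbb R^A}\max_s\big|t\langle u,s\rangle-\langle\mu,g_s|_A\rangle\big|.$$

Call $u$ *small* if $\phi(u)\le tm/8$. For small $u$, take a minimizer $\mu$ and put $w_u=(\langle\mu,g_s|_A\rangle/(tm))_s$. This vector is within $1/8$ of $(\langle u,s\rangle/m)_s$ in the supremum norm.

All the $w_u$ lie in a ball of radius $9/8$ in one subspace of dimension at most $|A|$. If $u$ and $u'$ differ in at least $m/4$ places, then $\|w_u-w_{u'}\|_\infty\ge1/4$. Comparing volumes, the small vectors are covered by $10^{|A|}$ Hamming balls of radius $m/4$.

Their proportion is therefore at most $10^{|A|}e^{-m/8}$, which is at most $1/2$ if $m\ge100$. If $m<100$, then $A$ is empty and no vector is small. In both cases $\mathbb E\phi(u)\ge tm/16$.

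Apply (1) to a maximal $t/32$-separated subset of $L$. Its size $M$ satisfies $tm/32\le t\sqrt{2m\ln M}$, as required. ∎

*Proof of Theorem 3.* A translate of $\mathbb H$ lies in $K$, so the upper bound on the entropy follows from Lemma 4.

For the lower bound, put $d_j=d(2^j\varepsilon)$. If $d_0=\infty$, then Lemma 5 gives arbitrarily large packings of $K$ at scale $\varepsilon/64$, and the last paragraph of the argument applies directly. So assume $d_0<\infty$.

For each of the finitely many $j\ge0$ with $d_j\ge1$, define $a(j)$ by $101^{a(j)}\le d_j<101^{a(j)+1}$. For each value $a$ that occurs, take the largest $j$ with $a(j)=a$, and choose a set $I_a$ of $101^a$ points shattered at scale $2^j\varepsilon$.

Apply Lemma 5 with $I=I_a$ and $A=\bigcup_{a'<a}I_{a'}$, and normalize. We obtain a family $F_a$ of at least $\exp(101^a/2048)$ functions with the following properties:

- They vanish on $I_{a'}$ for all $a'<a$.
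- On $I_a$, they are bounded by 1 and are $1/32$-separated.
- For all $j$ with $a(j)=a$, we have $2^{j-1}\varepsilon F_a\subseteq K$.

Among the indices with $d_j\ge1$, choose a residue class $\mathcal J$ modulo 16 with $\sum_{j\in\mathcal J}d_j\ge\Lambda(\varepsilon)/16$. Consider all sums
$$\frac\varepsilon8\sum_{j\in\mathcal J}2^{j/2}g_j,\qquad g_j\in F_{a(j)}.$$
There are $2^{\Omega(\Lambda(\varepsilon))}$ choices. Each sum lies in $K$, because $\sum_j2^{-j/2}/4<1$. The same inequality lets us choose a tuple $S$, with repetitions, such that $\|\cdot\|_S\ge(2^{-j/2}/4)\|\cdot\|_{I_{a(j)}}$ for every $j$.

Take two different choices, and let $j$ be the largest index at which they differ. On $I_{a(j)}$, the terms with $a(j')>a(j)$ vanish. So the two sums differ there by at least
$$\frac{2^{j/2}\varepsilon}{8}\Big(\frac1{32}-2\sum_{l\ge1}2^{-8l}\Big)\ge\frac{2^{j/2}\varepsilon}{512}.$$
They are therefore $\varepsilon/2048$ apart on $S$.

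An $r$-cover of $\mathbb H$ of size $M$ gives a $2r$-cover of $K$ of size $M^2$. Hence $\mathrm{Ent}_{\mathbb H}(\varepsilon/10^4)\ge c\Lambda(\varepsilon)$, which proves the formula.

By the formula, the stated condition on $V$ is equivalent to the existence of $C$ with $\mathrm{Ent}_{\mathbb H}(CR(n))\le Cn$ for all $n$. If such a $C$ exists, then a packing tree has no node of depth greater than $2C$. Theorem 1 gives learnability.

Otherwise, we can extend any finite path by a node of any required depth $k$. Let $h$ follow the path. The boxes are open, so there is $\lambda\in(0,1)$ such that all members of $(1-\lambda)h+\lambda\mathbb H$ follow it too.

Since the entropy bound fails for $C=2k/\lambda$, this subclass contains, for some $n$ and some tuple, $2^{kn}$ functions at pairwise distance at least $2kR(n)$. Small rational boxes around them form the node. Recursion gives an infinite $R$-packing tree. ∎

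### 4.2 Halving a sample

To prove Theorem 5 we repeatedly discard about half of the points. The number of repetitions is unbounded, so each one may increase the norm only by a factor close to 1.

The idea is that a class of small shattering dimension cannot approximate random signs. By convexity, many sign vectors are then close to functionals that nearly annihilate the class. These functionals shatter almost half of the coordinates.

**Lemma 6.** *There is an absolute constant $\kappa_0\in(0,1/4]$ with the following property. Let $0<\kappa\le\kappa_0$, and let $G\subseteq\mathbb R^m$ be compact, convex and symmetric, with $\max(1,\mathrm{fat}_G(t))\le\kappa^{18}m$. Then there is $A\subseteq[m]$ with $m/2\le|A|\le(1/2+\kappa)m$ such that*
$$\|g\|_{[m]}\le(1+4\kappa)\|g\|_A+8t/c_0\qquad\text{for all }g\in G.$$

*Proof.* Put $\eta=\kappa^6$ and $\lambda=c_0\eta/t$. Let $G'$ be $\lambda G$ truncated coordinatewise to $[-1,1]$. Then $\mathrm{fat}_{G'}(c_0\eta)\le\eta^3m$. For small $\kappa_0$, Theorem 7 gives an $\eta$-cover of $G'$ of size at most $e^{\eta^2m}$. By (1),
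$$\mathbb E\sup_{g'\in G'}\langle s,g'\rangle\le3\eta m.$$

The supremum is nonnegative, so it is at most $6\eta m$ for at least half of all $s\in\{\pm1\}^m$. Call these vectors *good*. If $g'$ is the truncation of $\lambda g$, then $|s_i-\lambda g_i|\ge1-s_ig'_i$. For good $s$, the minimax theorem therefore gives
$$\max_{u\in[-1,1]^m}\ \min_{g\in G}\ \langle u,s-\lambda g\rangle=\min_{g\in G}\sum_i|s_i-\lambda g_i|\ge(1-6\eta)m.$$
Let $u(s)$ be a maximizer. Taking $g=0$, and then using $\langle u,s\rangle\le m$, we get
$$\sum_i\big(1-s_iu_i(s)\big)\le6\eta m,\qquad \langle u(s),g\rangle\le\frac{6\eta m}{\lambda}=\frac{6tm}{c_0}\quad\text{for all }g\in G.\tag{2}$$

The set $E(s)=\{i:s_iu_i(s)<1-\kappa\}$ thus has size at most $\beta m$, where $\beta=6\kappa^5$. There are at most $(e/\beta)^{\beta m}\le e^{2\sqrt\beta m}$ such sets. Fix the one, $E$, that occurs most often among good $s$, and put $m'=m-|E|$.

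The good vectors with $E(s)=E$ have at least $2^{m'-1}e^{-2\sqrt\beta m}$ distinct restrictions to $[m]\setminus E$. Since $m\ge\kappa^{-18}$ and $\kappa_0$ is small, this number exceeds $2^{m'}e^{-\kappa^2m/2}$. By Hoeffding's inequality, it exceeds $\sum_{i<(m'-\kappa m)/2}\binom{m'}{i}$.

By the Sauer–Shelah lemma, these restrictions shatter a set $I\subseteq[m]\setminus E$ with
$$|I|\ge(m'-\kappa m)/2\ge(1/2-\kappa)m.$$
Shrink $I$ to size $\lfloor m/2\rfloor$ if it is larger, and put $A=[m]\setminus I$.

Given $g\in G$, choose a good $s$ with $E(s)=E$ that agrees with the signs of $g$ on $I$. By (2),
$$(1-\kappa)\sum_{i\in I}|g_i|-\sum_{i\in A}|g_i|\le\langle u(s),g\rangle\le\frac{6tm}{c_0}.$$
Hence $(1-\kappa)\|g\|_{[m]}\le(1+2\kappa)\|g\|_A+6t/c_0$. The claim follows because $\kappa\le1/4$. ∎

*Proof of Theorem 5.* Start from $S$. While the current tuple has size $m>Cn$, let $j$ satisfy $4^jn\le m<4^{j+1}n$, and put $\kappa=(n/m)^{1/36}$. Then $\kappa^{18}m=\sqrt{mn}\ge2^jn$, and $\kappa\le\kappa_0$ if $C$ is large.

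Lemma 6 applies to the closure of the restriction of $K$, for every $t>\gamma_{2^jn}$. There are only finitely many subtuples, so its conclusion also holds with $t=\gamma_{2^jn}$. Pass to the subtuple that it provides.

Each step multiplies $m$ by at most $3/4$, so each $j$ is used at most five times. For the same reason, the values of $\kappa$ sum to at most $C^{-1/36}/(1-(3/4)^{1/36})$. For large $C$, the product of the factors $1+4\kappa$ is therefore at most 2. Combining the inequalities proves the theorem. ∎

### 4.3 Threshold queries are not slower than general queries

Finding each required function value by binary search would lose a logarithm. We instead work from coarse scales to fine ones. Each stage then starts from a guess that is, on average, a bounded number of steps from the truth.

*Proof of Theorem 4.* By Theorem 3, there is $C_1$ with $\Lambda(C_1R(n))\le C_1n$ for all $n$. Implicit constants below depend only on $C_1$ and $B$.

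Fix $n$, and put $\varepsilon=C_1R(n)$. For $j\in\mathbb Z$, put $\varepsilon_j=2^j\varepsilon$ and $d_j=d(\varepsilon_j)$. Since $R$ is at least polynomial,
$$\Lambda(2^{-i}\varepsilon)\le\Lambda(C_1R(B^in))\le C_1B^in\qquad(i\ge0).$$

Let $J$ be the least $j\ge0$ with $d_j=0$. Then $J\le C_1n$, and all members of $K$ are bounded by $\varepsilon_J$. For $0\le j<J$, set
$$n_j=1+\Big\lfloor\sum_{i\ge0}(2B)^{-i}d_{j-i}\Big\rfloor.$$
These numbers satisfy
$$\sum_{j<J}n_j\le J+\sum_{i\ge0}(2B)^{-i}\Lambda(2^{-i}\varepsilon)\le3C_1n.\tag{3}$$
Also $d_{j-i}<(2B)^in_j$, so $\gamma_k\le2^{-i}\varepsilon_j$ whenever $k\ge(2B)^in_j$. It follows that $\sum_{l\ge0}\gamma_{2^ln_j}=O(\varepsilon_j)$.

The dimension $d(t)$ is finite for all $t>0$. By Theorem 7 and symmetrization, there is a sample size, independent of $P$, at which an i.i.d. sample $S$ satisfies
$$\mathbb E\sup_{g\in K}\big|\,\|g\|_P-\|g\|_S\big|\le\varepsilon.\tag{4}$$

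> **ThresholdLearner**
>
> 1. Draw $S$ as in (4), and put $A_{-1}=S$.
> 2. For $j=0,\dots,J-1$, obtain $A_j\subseteq A_{j-1}$ from Theorem 5 with parameter $n_j$.
> 3. Choose any $h_J\in\mathbb H$.
> 4. For $j=J-1,\dots,0$:
>    - For each $x\in A_j$, query thresholds in steps of $\varepsilon_j$, starting at $h_{j+1}(x)$, until $f(x)$ is known to within $\varepsilon_j$.
>    - Choose $h_j\in\mathbb H$ within $2\varepsilon_j$ of all these estimates.
> 5. Output $h_0$.

Almost surely, $f|_S$ lies in the closure of $\mathbb H|_S$. So the $h_j$ exist, and Theorem 5 extends to $h_j-f$. By the Jankov–von Neumann theorem, the $h_j$ can be chosen in a universally measurable way.

Since $|h_j-f|\le3\varepsilon_j$ on $A_j$, Theorem 5 gives
$$\|h_j-f\|_{A_{j-1}}=O(\varepsilon_j).$$
This also holds for $j=J$, by the choice of $J$.

At stage $j$, a point $x$ costs at most $3+|h_{j+1}(x)-f(x)|/\varepsilon_j$ queries. The stage therefore costs $O(|A_j|)=O(n_j)$ queries, and by (3) the total is $O(n)$.

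Finally, $\|h_0-f\|_S=O(\varepsilon)$. Approximating $f$ almost everywhere by members of $\mathbb H$ and using (4) gives $\mathbb E[\mathrm{er}(h_0)]=O(R(n))$. Given a budget $N$, we run the algorithm with the largest $n$ that it can afford. ∎

### 4.4 Passive learning is not faster than linear

We close by showing that these gains require interaction. The argument is of the type used in [AL98, AHK⁺24].

**Proposition 1.** *Let $\mathbb H$ be convex, and suppose that $K$ spans an infinite-dimensional space. If $nR(n)\to0$, then no learner that receives only $N$ i.i.d. pairs $(x,f(x))$ learns $\mathbb H$ at rate $R$.*

*Proof.* Inductively choose points $x_i$ and functions $h_i^0,h_i^1\in\mathbb H$ that agree on $x_1,\dots,x_{i-1}$ and differ at $x_i$. This is possible because the span of $K$ equals $\bigcup_{t>0}tK$. Put $a_i=2^{-i}|h_i^0(x_i)-h_i^1(x_i)|$.

Choose integers $n_i\ge i$ with $n_{i+1}\ge2n_i$ and $a_i/n_i\ge iR(\lfloor n_i/i\rfloor)$. For $i\ge2$, give $x_i$ mass $1/(4n_i)$, and put the remaining mass on $x_1$. For every $\sigma\in\{0,1\}^{\mathbb N}$, the target $f_\sigma=\sum_i2^{-i}h_i^{\sigma_i}$ is realizable.

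For $i\ge2$, a sample of size $n_i$ avoids $\{x_j:j\ge i\}$ with probability at least $1/2$. On that event, flipping $\sigma_i$ leaves the labeled sample unchanged and moves $f_\sigma(x_i)$ by $a_i$. Thus
$$Z_i(\sigma)=\mathbb E\min\{1,\,|\hat h_{n_i}(x_i)-f_\sigma(x_i)|/a_i\}$$
has mean at least $1/4$ over uniform $\sigma$.

By Fatou's lemma, some $\sigma$ has $Z_i(\sigma)\ge1/5$ infinitely often. For these $i$, the expected error is at least $a_i/(20n_i)\ge(i/20)R(\lfloor n_i/i\rfloor)$. This contradicts Definition 1. ∎

## 5 Conclusion

Under the absolute loss, every universal rate of noiseless interactive regression is characterized by a tree. For convex classes it is characterized by one sequence of shattering numbers. For these classes, threshold queries achieve every attainable rate that is at least polynomial.

Theorem 4 uses this decay assumption to control the tail sum in Theorem 5. We do not know whether that sum can be replaced by its first term. If it can, Theorem 4 holds for every rate. Other losses and noisy answers also remain open.
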